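# Pooling Beats the Parabolic Tiling: How Many Warps Does a Bounded-Gain FIONet Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The FIONet of Kothari, de Hoop and Dokmanić filters an image with a U-Net, warps each channel once, and adds the results. To approximate a Fourier integral operator (FIO) on an $n\times n$ grid, it follows the parabolic tiling of frequency space and uses about $n^{1/2}$ warps. We show that, for FIOs with smooth amplitude and smooth nondegenerate phase, $O(n^{1/3})$ warped channels reach any fixed mean-square accuracy. For any $\eta>0$, $O(n^{1/3+\eta})$ channels reach any polynomial accuracy in operator norm. The saving comes from pooling, which lets one channel carry many filters.

We prove matching lower bounds for networks with periodic inputs, data-independent warps and bounded gain (total channel energy). If the wavefront curvature varies with position, a network of total stride $P\le n^{2/3}$ needs on the order of $n^{1/2}/P+n^{1/3}$ channels to reach a small error on white inputs, whatever its nonlinearities. If its warps are boundedly many-to-one and $P\le n^{1/2}$, it needs on the order of $n^{1/2}$. In the same model we determine the worst case for every stride: the plateau at $n^{1/3}$ ends at $P=n^{5/6}$.

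## 1 Introduction

We study how many warps a network needs in order to image with waves. A pixel of the reconstruction collects data along a curve, the wavefront that reaches it. A network can cut this curve into arcs, integrate over each arc with a filter, and use one warp per arc to deliver the results to the pixel. A curve of length $n$ looks straight over about $n^{1/2}$ pixels, so straight filters lead to $n^{1/2}$ warps. Bent filters can follow the curve for longer, but then different pixels need different filters. It turns out that the pooling layers of a U-Net provide the room to store them.

Let $n=2^k$ and $e(s)=e^{2\pi is}$. An input is a periodic image $u:\mathbb Z^2/n\mathbb Z^2\to\mathbb C$, which we write as $u(x)=\sum_{\xi\in\Xi}\hat u(\xi)e(x\cdot\xi)$ with $\Xi=n^{-1}\mathbb Z^2\cap[-\frac12,\frac12)^2$. Outputs live on $G=\{0,\frac1n,\dots,\frac{n-1}n\}^2$. Following [2], the discrete FIO with amplitude $a$ and phase $S$ is

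$$F[u](y)=\sum_{\xi\in\Xi}a(y,\xi)\,e\big(nS(y,\xi)\big)\,\hat u(\xi),\qquad y\in G. \tag{1}$$

The FIONet [1] has the form

$$\mathcal N[u](y)=\sum_{j=1}^N\alpha_j(y)\,H_j[u]\big(X_j(y)\big). \tag{2}$$

Here the $H_j$ are the output channels of a U-Net, the $X_j$ are data-independent warps supplied by a routing network, and the $\alpha_j$ are multipliers. At scale $2^k$, the construction behind Theorem 1 of [1] has about $2^{k/2}$ warps, about $k/\log k$ channels per warp, and error $O(2^{-k/2})$. We ask how small $N$ can be.

### 1.1 Our results

The answer depends on two features of the architecture. The *stride* $P$ is the total downsampling factor of the U-Net. The *fan-out* $\mu$ bounds the number of output pixels that a warp sends to the same place. They enter through

$$Q=\min\{P^2,\ \mu,\ n^{1/3}\}. \tag{3}$$

For smooth nondegenerate FIOs, $O(\sqrt{n/Q})$ channels give any fixed mean-square error (Theorem 1). A U-Net with the layout analyzed in [1] gives operator-norm error $O(n^{-M})$, for any $M$, with $O(n^{1/3+\eta})$ channels (Corollary 1).

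Conversely, suppose that the wavefront curvature varies with position and that the total energy of the summands in (2) is bounded. Then small error on white inputs requires $N\gtrsim\min\{\sqrt{n/Q},\,n/P\}$ (Theorem 2). This holds for each such operator and allows nonlinear U-Nets. At very large strides the answer also depends on how the medium is oriented relative to the pixel grid (Theorem 3).

For a fixed small error, bounded gain and unrestricted fan-out, the optimal $N$ has the following order.

| | $P\le n^{1/6}$ | $n^{1/6}\le P\le n^{2/3}$ | $n^{2/3}\le P\le n^{5/6}$ | $n^{5/6}\le P\le n$ |
|---|---|---|---|---|
| Easiest FIO with varying curvature | $n^{1/2}/P$ | $n^{1/3}$ | $n/P$ | $n/P$ |
| Hardest FIO | $n^{1/2}/P$ | $n^{1/3}$ | $n^{1/3}$ | $(n/P)^2$ |

### 1.2 Relation to prior work

Seeger, Sogge and Stein [3] used the parabolic tiling to analyze FIOs. Candès, Demanet and Ying [2] and Andersson, de Hoop and Wendt [4] turned it into sums of filtered and warped images. These constructions and [1] are the closest to ours, and all use on the order of $n^{1/2}$ warps. We know of no published construction of the form (2) with fewer, and of no published lower bound. We borrow from [2] the polar expansion of the phase and the separation of the amplitude by Fourier series.

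Curvelet matrices [5] and the butterfly algorithm [6] apply FIOs in nearly linear time, but they use further stages and are not of the form (2). Flowers [7] stack many data-dependent warps. Our lower bounds do not apply to these methods.

Several ingredients of our construction are classical. Interleaving decimated filter outputs is standard in multirate signal processing [8] and reappears as sub-pixel convolution [9]. Phase-shift-plus-interpolation migration [10] works from a table of reference filters, and fast backprojection [11] samples narrow-aperture images coarsely. In deep learning, the loss of shift equivariance under pooling is usually studied as a defect [12, 13]. The polyphase argument of [1] chooses weights that cancel it, whereas we exploit it.

The lower bound adapts the near/far splitting of Tomas [14]. The exponent $1/3$ reflects the $L^6$ estimate of Strichartz [15] for planar waves.

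## 2 Fourier integral operators beyond the parabolic scale

Throughout, $\Omega$ is an open neighborhood of $[0,1]^2$ and $\Gamma\subseteq\mathbb R^2\setminus\{0\}$ is an open cone. The phase $S\in C^\infty(\Omega\times\Gamma)$ is real, homogeneous of degree one in $\xi$, and nondegenerate: $\det\partial_y\nabla_\xi S\ne0$. The amplitude $a\in C^\infty(\Omega\times\mathbb R^2)$ vanishes unless $\xi$ lies in a fixed compact subset of $\Gamma_0=\Gamma\cap(-\frac12,\frac12)^2$. Neither depends on $n$, so (1) describes the finest scales of the image. Constants may depend on $F$, but never on $n$, $P$ or $\mu$.

### 2.1 Geometry of wavefronts: rays and curvature

Write $\xi=|\xi|\omega_\theta$ with $\omega_\theta=(\cos\theta,\sin\theta)$. The warp that [1] assigns to a direction $\nu$ is $T_\nu(y)=\nabla_\xi S(y,\nu)$. As $\nu$ turns, $T_\nu(y)$ traces the wavefront of the pixel $y$. The signed radius of curvature of this wavefront is

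$$\kappa(y,\theta)=(1+\partial_\theta^2)\,S(y,\omega_\theta).$$

Where $\kappa$ is locally independent of $y$, the phase has the form $T(y)\cdot\xi+S_0(\xi)$, and one warp serves all directions. We measure the rest of the operator by

$$\epsilon_F=\|a\|_{L^2(\mathcal U)},\qquad \mathcal U=\{(y,\xi)\in(0,1)^2\times\Gamma_0:\ \nabla_y\kappa(y,\theta)\ne0\}.$$

We say that $F$ has *varying curvature* if $\epsilon_F>0$.

### 2.2 Expanding the phase on a wide wedge

Fix $\nu=\omega_{\theta_\nu}$. Solving $s''+s=\kappa$ by variation of constants gives, for $\theta$ near $\theta_\nu$,

$$S(y,\xi)=T_\nu(y)\cdot\xi+\kappa(y,\theta_\nu)\,\big(|\xi|-\nu\cdot\xi\big)+S_{3,\nu}(y,\xi), \tag{4}$$

$$S_{3,\nu}(y,\xi)=|\xi|\int_{\theta_\nu}^{\theta}\sin(\theta-\varphi)\,\big(\kappa(y,\varphi)-\kappa(y,\theta_\nu)\big)\,d\varphi .$$

The remainder $S_{3,\nu}$ is $|\xi|(\theta-\theta_\nu)^3$ times a smooth function of $(y,\theta,\theta_\nu)$.

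On a wedge of angle $\delta$, the last two terms of (4) contribute $O(n\delta^2)$ and $O(n\delta^3)$ to $nS$. The parabolic tiling takes $\delta=n^{-1/2}$, which makes both bounded. We allow angles up to $n^{-1/3}$ and tabulate the middle term, at the price of about $n\delta^2$ filters per wedge.

## 3 FIONet with pooling: upper and lower bounds

### 3.1 The network class: stride, fan-out and gain

Let $P\le n$ be a power of two. A *FIONet of stride $P$* is a map (2) in which each $H_j$ is a measurable map from periodic images to periodic images that commutes with translations by $P\mathbb Z^2$. The functions $\alpha_j:G\to\mathbb C$ and $X_j:G\to\mathbb R^2/n\mathbb Z^2$ are arbitrary, and $H_j[u]$ is read by bilinear interpolation.

With periodic boundary conditions, this class contains the box filters of [1] followed by any U-Net with $\log_2P$ downsamplings. Biases, activations, max pooling and skip connections are all allowed. As in Theorem 1 of [1], we do not limit the size of the routing network, so it can output any table of warps.

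For an integer $\mu\ge1$, the network has *fan-out at most $\mu$* if, for every $j$ and every cell $x+[0,1)^2$ with $x$ integer, at most $\mu$ pixels $y$ have $\alpha_j(y)\ne0$ and $X_j(y)$ in that cell. Uniformly bi-Lipschitz warps (in pixel units) have bounded fan-out. Taking $\mu=n^2$ imposes no restriction.

A random input is *white* if its law is translation invariant and $\mathbb E\,u(x)\overline{u(x')}=\mathbf 1_{x=x'}$. Gaussian noise is white, and so is a single spike of height $n$ at a uniformly random pixel. We assume that the $H_j[u](x)$ have finite second moments. Let $\mathcal N_j$ be the $j$th summand in (2) and let $\|\cdot\|$ be the $\ell^2$ norm. The *error* and the *gain* $B$ are defined by

$$\mathrm{err}^2=n^{-2}\,\mathbb E\|F[u]-\mathcal N[u]\|^2,\qquad B^2=n^{-2}\sum_{j=1}^N\mathbb E\|\mathcal N_j[u]\|^2 .$$

For linear networks, neither number depends on which white input is used.

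The gain measures sensitivity to noise in the channels. If each channel is multiplied by an independent factor of mean one and variance $s^2$, then $\mathrm{err}^2$ grows by exactly $s^2B^2$.

### 3.2 Storing many filters in one channel of the U-Net

For a filter $g:\Xi\to\mathbb C$, write $g(D)u(x)=\sum_\xi g(\xi)\hat u(\xi)e(x\cdot\xi)$.

**Lemma 1.** *Given $P^2$ filters $g_r$, indexed by $r\in\{0,\dots,P-1\}^2$, define a single channel by*

$$H[u](t+r)=g_r(D)u(t),\qquad t\in P\mathbb Z^2 .$$

*Then $H$ commutes with translations by $P\mathbb Z^2$. It is computed by a linear U-Net with $\log_2P$ downsamplings, one convolution on the coarsest grid, and $\log_2P$ upsamplings. If each $g_r(D)u(t)$ depends only on the values of $u$ in $t+[-P,2P)^2$, all filters in this U-Net have size at most $3\times3$.*

*Proof.* Equivariance is immediate. Repeated $2\times2$ filtering and downsampling produces the polyphase components $u_{r'}(t)=u(t+r')$. If $g_r(D)u(t)=\sum_xh_r(x)u(t+x)$, then

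$$g_r(D)u(t)=\sum_{r'}\sum_{t'\in P\mathbb Z^2}h_r(t'+r')\,u_{r'}(t+t').$$

This is a multichannel convolution on the coarse grid. Under the support condition, only $t'\in P\{-1,0,1\}^2$ occurs. The upsampling layers interleave the $P^2$ results. ∎

As in [1], ReLUs can be inserted using $s=\mathrm{ReLU}(s)-\mathrm{ReLU}(-s)$. A complex channel amounts to two real ones.

The filters in Lemma 1 are available only on a coarse lattice. This is affordable because an image filtered to a wedge varies slowly along its crests. In most directions, a thin rectangle aligned with the crests wraps around $\mathbb R^2/P\mathbb Z^2$ with little overlap, so a few shifted copies of the lattice suffice to sample the image.

### 3.3 The optimal number of channels

Recall $Q$ from (3).

**Theorem 1.** *There is a constant $B_F$, and for each $\eta>0$ a constant $C_\eta$, with the following property. For all $n,P,\mu$ and $0<\epsilon<1$, there is a linear FIONet of stride $P$, fan-out at most $\mu$ and gain at most $B_F$ such that*

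$$N\le C_\eta\,\epsilon^{-\eta}\sqrt{n/Q},\qquad \mathrm{err}\le\epsilon,\qquad \|F[u]-\mathcal N[u]\|\le n\epsilon\,\|u\|\ \text{ for all }u .$$

**Corollary 1.** *Fix $M>0$ and $0<\eta<1/3$. For every $n=2^k$ there is a linear FIONet with bounded gain and $N=O(n^{1/3+\eta})$ channels such that*

$$\|F[u]-\mathcal N[u]\|=O(n^{-M})\,\|u\| .$$

*Its U-Net has $\lfloor 2k/3\rfloor$ downsamplings, as many upsamplings, one convolution between them, and filters of size at most $3\times3$.*

**Theorem 2.** *Let $0\le\epsilon<\epsilon_F$. There are $c>0$ and $n_0$, depending only on $F$ and $\epsilon$, with the following property. If $n\ge n_0$ and a FIONet of stride $P$ and fan-out at most $\mu$ has error at most $\epsilon$ and gain $B$ on some white input, then*

$$NB^2\ \ge\ c\,\min\Big\{\sqrt{n/Q},\ \frac nP\Big\}.$$

The proofs are in Appendices A and B.

Fix $0<\epsilon<\min\{1,\epsilon_F\}$ and a gain limit of at least $B_F$. Let $N_F(n,P,\mu)$ be the least number of channels that achieves error $\epsilon$ within this limit. For large $n$, the two theorems give

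$$N_F(n,P,\mu)\asymp\frac{\sqrt n}{P}+\sqrt{\frac n\mu}+n^{1/3}\qquad\text{whenever }P\le\sqrt{nQ}.$$

In this range, pooling and many-to-one warps are both needed to beat $n^{1/2}$ by more than a constant factor.

The saving does not come at the price of more arithmetic. At fixed accuracy, with $P\asymp n^{1/6}$ and $Q\asymp n^{1/3}$, our network holds $O(n^{2/3})$ filters, each supported on $O(n^{5/3})$ frequencies. Folding each filtered spectrum onto the coarse grid and applying an FFT costs $O(n^{7/3}\log n)$ in total, against $O(n^{5/2}\log n)$ in [2].

## 4 Examples

We check the curvature condition for two of the imaging problems in [1], and then turn to very large strides.

### 4.1 Reverse time continuation

For a smooth wave speed $c(y)>0$, the phase of the half-wave parametrix solves $\partial_tS=\pm c(y)|\nabla_yS|$ with $S=y\cdot\xi$ at $t=0$. For small $t$ it is smooth and nondegenerate, and

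$$S=y\cdot\xi\pm t\,c(y)|\xi|+O(t^2),\qquad \nabla_y\kappa=\pm t\,\nabla c(y)+O(t^2).$$

Suppose that $\nabla c(y_0)\ne0$ at some $y_0\in(0,1)^2$ and that $a(y_0,\cdot)\not\equiv0$. Then the parametrix has varying curvature for all small $t\ne0$.

### 4.2 Inverse source problem

For a line of sensors on a homogeneous medium, the inversion has Stolt's phase [16],

$$S=y_1\xi_1+y_2\sqrt{\xi_2^2-\xi_1^2},\qquad \xi_2>|\xi_1| .$$

This phase is nondegenerate, and $\kappa=-y_2|\xi|^3(\xi_2^2-\xi_1^2)^{-3/2}$. Since $\nabla_y\kappa$ never vanishes, $\epsilon_F$ is the full $L^2$ norm of $a$, which is the limiting error of the zero network. On white inputs, FIONets with bounded gain, stride at most $n^{2/3}$ and $o(n^{1/3})$ channels are therefore asymptotically no better than returning zero.

### 4.3 Very large strides: the orientation of the grid

Observe a wave in a homogeneous medium, reading the pixel $y$ at time $\beta\cdot y$:

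$$S(y,\xi)=y\cdot\xi+(\beta\cdot y)|\xi|,\qquad a=a(\xi)\not\equiv0,\qquad 0<|\beta|<1 . \tag{5}$$

The phase is nondegenerate and $\kappa=\beta\cdot y$. The two choices of $\beta$ below differ only by a rotation.

**Theorem 3.** *Fix the error and the gain limit as in Section 3.3. For large $n$ and all $P$ and $\mu$, the operator (5) satisfies*

$$N_F\asymp\min\{\sqrt{n/Q},\ n/P\}\quad\text{if }\beta=\tfrac14(0,\sqrt3),$$

$$N_F\asymp\min\{\sqrt{n/Q},\ (n/P)^2\}\quad\text{if }\beta=\tfrac14(1,\sqrt2).$$

*The second rate is the worst possible: up to a constant, it is an upper bound for every $F$ of Section 2.*

The proof is in Appendix C.

## 5 Conclusion and future work

Among bounded-gain networks with one routing layer, the parabolic count $n^{1/2}$ is optimal when the front end is fully shift equivariant. Pooling and many-to-one warps together lower it to $n^{1/3}$. For operators with varying curvature, no such network of stride at most $n^{2/3}$ does better.

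Our lower bounds control $NB^2$, so they leave open whether large cancellations between channels can reduce $N$ further. We have not treated three dimensions, or operators without a representation (1). The results are asymptotic and concern the existence of weights. Whether training discovers the interleaved representation is a question for experiments.

## Appendix A. Pooling saves warps: Proof of Theorem 1 and Corollary 1

Let $e_\xi(x)=e(x\cdot\xi)$. The *symbol* of a linear map $\mathcal A$ is $\sigma_{\mathcal A}(y,\xi)=\mathcal A[e_\xi](y)$, so that $\sigma_F=a\,e(nS)$. A white input satisfies $\mathbb E\,\hat u(\xi)\overline{\hat u(\xi')}=n^{-2}\mathbf 1_{\xi=\xi'}$. This gives the identity below, and Cauchy–Schwarz gives the inequality, which holds for every image:

$$n^{-2}\,\mathbb E\|\mathcal A[u]\|^2=n^{-4}\sum_{y,\xi}|\sigma_{\mathcal A}(y,\xi)|^2,\qquad \|\mathcal A[u]\|\le n\sup|\sigma_{\mathcal A}|\,\|u\| . \tag{6}$$

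We first record an *exact network*. Regard the $n^2$ rows $\sigma_F(y,\cdot)$ as filters and store them in $(n/P)^2$ channels by Lemma 1. Each pixel reads its own filter at $t=0$ and has multiplier zero in the other channels. This reproduces $F$ with fan-out one and gain at most $\sup|a|$, where the supremum is over $y\in[0,1]^2$. We take $B_F\ge\sup|a|$, so we may assume that $n$ is large.

The proof has four parts: (i) sampling the wedges, (ii) separating variables, (iii) assembling the channels, and (iv) truncating the filters.

**Part (i).** Put $J=\lceil2\pi\sqrt{n/Q}\,\rceil$ and $\delta=2\pi/J\asymp\sqrt{Q/n}$. Since $1\le Q\le n^{1/3}$,

$$n\delta^2\le Q,\qquad Q\delta\le1,\qquad n\delta^3\le1 . \tag{7}$$

Take $J$ equally spaced directions $\nu$ and a partition of unity $\psi_\nu(\xi)=\psi((\theta-\theta_\nu)/\delta)$, with a fixed nonnegative $\psi\in C_c^\infty(-1,1)$. Discard the wedges that miss the support of $a$. For large $n$, the directions in the remaining wedges lie in a fixed compact subset of $\Gamma$.

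Let $R_\nu=\{x:|x\cdot\nu|\le1,\ |x\cdot\nu^\perp|\le Q\}$. We claim that there are finite sets $Z_\nu\subset[0,P)^2$ with

$$Z_\nu+P\mathbb Z^2+R_\nu=\mathbb R^2,\qquad \sum_\nu|Z_\nu|\le\frac{CP^2}{Q\delta}. \tag{8}$$

Let $D_\nu=|P\mathbb Z^2\cap R_\nu|$. The rectangle $\frac12R_\nu$ has area $Q$, and its projection to $\mathbb R^2/P\mathbb Z^2$ is at most $D_\nu$-to-one. Its image therefore has area at least $Q/D_\nu$. Choose $Z_\nu$ maximal so that the translates of this image by $Z_\nu$ are disjoint. Maximality gives the covering in (8), and comparing areas gives $|Z_\nu|\le P^2D_\nu/Q$.

A nonzero lattice point $v\in R_\nu$ has $|v|\le2Q\le2/\delta$. The condition $|v\cdot\nu|\le1$ confines $\nu$ to two arcs of length $O(1/|v|)$, which contain $O(1/(\delta|v|))$ of our directions. Hence

$$\sum_\nu D_\nu\le J+\frac C\delta\sum_{v\in P\mathbb Z^2,\ 0<|v|\le2Q}\frac1{|v|}\le J+\frac{CQ}{\delta P^2}\le\frac C\delta,$$

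where the last step uses $Q\le P^2$. This proves (8).

**Part (ii).** By (8), for each $y$ and $\nu$ we can write

$$nT_\nu(y)=t+z+\Delta_1\nu+Q\Delta_2\nu^\perp,\qquad n\delta^2\kappa(y,\theta_\nu)=m+\Delta_3,$$

with $t\in P\mathbb Z^2$, $z\in Z_\nu$, $m\in\mathbb Z$ and $\Delta\in[-1,1]^3$. By (7), $|m|\le CQ$. Also by (7), the vector

$$\zeta=\big(\xi\cdot\nu,\ \ Q\,\xi\cdot\nu^\perp,\ \ \delta^{-2}(|\xi|-\nu\cdot\xi)\big)$$

lies in $[-1,1]^3$ whenever $\xi\in\operatorname{supp}\psi_\nu$ and $|\xi|\le1$. Equation (4) becomes

$$nS=(t+z)\cdot\xi+m\zeta_3+\Delta\cdot\zeta+nS_{3,\nu}.$$

Since $n\delta^3\le1$, every $y$-derivative of $a\,e(nS_{3,\nu})$ is uniformly bounded on the wedge. Multiply this function by a fixed cutoff in $y$ that equals one on $[0,1]^2$ and is supported in $\Omega\cap(-\frac12,\frac32)^2$. Expanding in a Fourier series gives, for $y\in[0,1]^2$ and every $M$,

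$$a\,e(nS_{3,\nu})=\sum_{p\in\mathbb Z^2}c_{\nu,p}(\xi)\,e(p\cdot y/2),\qquad |c_{\nu,p}|\le C_M(1+|p|)^{-M}.$$

We now expand $e(\Delta\cdot\zeta)$ in its Taylor series and obtain

$$\sigma_F(y,\xi)=\sum_\nu\sum_{p\in\mathbb Z^2}\sum_{\ell\in\mathbb N_0^3}e(p\cdot y/2)\,\Delta^\ell\;g_{\nu,p,\ell,z,m}(\xi)\;e(t\cdot\xi), \tag{9}$$

$$g_{\nu,p,\ell,z,m}=\psi_\nu\,c_{\nu,p}\,\frac{(2\pi i\zeta)^\ell}{\ell!}\,e(m\zeta_3+z\cdot\xi).$$

In (9), the quantities $t,z,m,\Delta$ depend on $(y,\nu)$.

Each term is bounded by $C_M\psi_\nu(\xi)(1+|p|)^{-M}(2\pi)^{|\ell|}/\ell!$. The absolute values of the terms therefore sum to at most a constant $B_F$. Keeping only $|p|,|\ell|\le L$ leaves a uniform error $O(L^{-M})$ for every $M$. Taking $M\ge5/\eta$, we reach uniform error $\epsilon$ with $O(L^5)=O(\epsilon^{-\eta})$ pairs $(p,\ell)$.

**Part (iii).** For fixed $(\nu,p,\ell)$, there are at most $CQ|Z_\nu|$ filters in (9), and they are evaluated only at points $t\in P\mathbb Z^2$. Lemma 1 stores them in at most $1+CQ|Z_\nu|/P^2$ channels. By (8), each pair $(p,\ell)$ therefore uses $O(1/\delta)=O(\sqrt{n/Q})$ channels.

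If the filter needed by $y$ occupies slot $r$ of channel $j$, set

$$X_j(y)=t+r,\qquad \alpha_j(y)=e(p\cdot y/2)\,\Delta^\ell .$$

Otherwise set $\alpha_j(y)=0$. The warps take integer values, so interpolation is exact. The symbol of this network is the truncation of (9). The bounds on the error, the gain and the operator norm follow from (6).

It remains to control the fan-out. Pixels that read the same location of a channel have $nT_\nu(y)$ in a single translate of $R_\nu+n\mathbb Z^2$. Since $T_\nu$ is bounded, only $O(1)$ of these rectangles can be reached.

By nondegeneracy and compactness, $[0,1]^2$ is covered by $O(1)$ squares on each of which $|T_\nu(y)-T_\nu(y')|\ge c|y-y'|$, uniformly in $\nu$. The points $nT_\nu(y)$ coming from one square are $c$-separated, so a rectangle contains $O(Q)$ of them. The fan-out is thus at most $CQ\le C\mu$. Replacing each channel by $O(1)$ copies, and dividing its active pixels among them, brings the fan-out down to $\mu$ without changing the output or the gain. This proves Theorem 1. ∎

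**Part (iv).** For Corollary 1, take $P=2^{\lfloor2k/3\rfloor}$, $\mu=\lceil n^{1/3-\eta}\rceil$ and $\epsilon=n^{-M-1}$. Use the construction above with $\eta/(2M+2)$ in place of $\eta$. Then

$$N=O(n^{1/3+\eta}),\qquad Q/\delta=O(n^{-\eta/2}P).$$

On the support of a filter we have $|\xi|\asymp1$ and $|\theta-\theta_\nu|\le\delta$. By (7), the $\xi$-derivatives of order $s$ of $\psi_\nu$, $\zeta$ and $nS_{3,\nu}$ are $O(\delta^{-s})$ there, and hence so are those of $c_{\nu,p}$. Since $|m|\le CQ$, the derivatives of order $s$ of $g(\xi)e(-z\cdot\xi)$ are $O((Q/\delta)^s)$. This bound is uniform over the filters $g$, because $\ell!$ absorbs the dependence on $\ell$.

Expand $g(\xi)=\sum_{x\in\mathbb Z^2}h(x)e(x\cdot\xi)$ on $[-\frac12,\frac12]^2$, so that $g(D)u(t)=\sum_xh(x)u(t+x)$. Integration by parts gives

$$|h(x)|\le C_s\,(Q/\delta)^s\,|x-z|^{-s}.$$

Since $z\in[0,P)^2$, deleting the coefficients outside $[-P,2P)^2$ changes $g$ by $O(P^2n^{-s\eta/2})$ for $s>2$. There are $O(n)$ channels and $|\alpha_j|\le1$, so for large $s$ the symbols of the channels change by $O(n^{-M-1})$ in total. Now (6) and the last statement of Lemma 1 prove the corollary. ∎

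## Appendix B. No further saving is possible: Proof of Theorem 2

We (i) remove the nonlinearities, (ii) prove dispersive estimates, (iii) bound the contribution of one channel by norms of Gram matrices, and (iv) estimate those norms.

**Part (i).** The random variables $u(x)$ are orthonormal. The orthogonal projection of $H_j[u](x)$ onto their span is $\sum_{x'}K_j(x,x')u(x')$, where

$$K_j(x,x')=\mathbb E\,H_j[u](x)\overline{u(x')} .$$

Stationarity and equivariance give $K_j(x+t,x'+t)=K_j(x,x')$ for $t\in P\mathbb Z^2$. The projection fixes $F[u](y)$, and it commutes with interpolation and multiplication because these are deterministic. Replacing $H_j$ by $K_j$ therefore increases neither the error nor the gain. We may assume that the network is linear.

Let $\sigma_j$ be the symbol of $\mathcal N_j$. We use averaged inner products, with weight $n^{-2}$ on $\Xi$ and $n^{-4}$ on $G\times\Xi$. By (6),

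$$\Big\|\sigma_F-\sum_j\sigma_j\Big\|\le\epsilon,\qquad \sum_j\|\sigma_j\|^2\le B^2 .$$

Choose $b\in C_c^\infty(\mathcal U)$ with $\|b\|_{L^2}=1$ and $|\int a\bar b\,|>\epsilon$, and put $\sigma_b=b\,e(nS)$. By convergence of Riemann sums, $\langle\sigma_F,\sigma_b\rangle\to\int a\bar b$ and $\|\sigma_b\|\to1$. Hence $|\sum_j\langle\sigma_j,\sigma_b\rangle|\ge c_0>0$ for large $n$.

We will show that every channel satisfies

$$|\langle\sigma_j,\sigma_b\rangle|^2\le C\rho\,\|\sigma_j\|^2,\qquad \rho=\sqrt{Q/n}+P/n . \tag{10}$$

Cauchy–Schwarz then gives $c_0^2\le C\rho NB^2$, which is the theorem.

By a finite partition of unity, it suffices to prove (10) when $b$ is supported in $U\times V$. Here $U$ and $V$ are discs of sufficiently small radius $\varrho$, centered at $y_0$ and $\xi_0=|\xi_0|\omega_{\theta_0}$, with $(y_0,\xi_0)\in\mathcal U$.

**Part (ii).** For $y\in G\cap U$ and $t\in\mathbb Z^2$, let

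$$\phi_{y,t}(\xi)=b(y,\xi)\,e\big(nS(y,\xi)-t\cdot\xi\big).$$

**Lemma 2.** *If $\varrho$ is small enough, there are coordinate unit vectors $d$ and $d'$ for which the following hold.*

*(a) For each $t$, the Gram matrix of $(\phi_{y,t})_y$ has norm at most $C$.*

*(b) If $y-y'\in\mathbb Rd'$, then $|\langle\phi_{y,t},\phi_{y',t'}\rangle|\le C(1+n|y-y'|)^{-1/2}$ for all $t,t'$.*

*(c) If $t-t'\in\mathbb Rd$ and $|t-t'|\le n/4$, then $|\langle\phi_{y,t},\phi_{y',t'}\rangle|\le C(1+|t-t'|)^{-1/2}$ for all $y,y'$.*

*Proof.* Let $A=\partial_y\nabla_\xi S(y_0,\xi_0)$ and $\beta=\nabla_y\kappa(y_0,\theta_0)\ne0$. Choose $d$ and $d'$ so that $\beta\cdot A^{-1}d\ne0$ and $\beta\cdot d'\ne0$. The linear map $(v,s)\mapsto(Av-sd,\beta\cdot v)$ is then injective. So there is $0<c_1\le\frac14$ such that $|\beta\cdot d'|\ge c_1$ and, for all $v$ and $s$,

$$|Av|\ge c_1|v|,\qquad \max\{|Av-sd|,\,|\beta\cdot v|\}\ge c_1(|v|+|s|). \tag{11}$$

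Put $v=n(y-y')$. Poisson summation gives $\langle\phi_{y,t},\phi_{y',t'}\rangle=\sum_{w\in t-t'+n\mathbb Z^2}I(w)$, where

$$I(w)=\int b(y,\xi)\overline{b(y',\xi)}\,e(\Psi(\xi))\,d\xi,\qquad \Psi(\xi)=nS(y,\xi)-nS(y',\xi)-w\cdot\xi .$$

Let $\partial_\perp$ be the derivative in the fixed unit direction perpendicular to $\xi_0$. Since $\partial_\perp^2S(y,\xi_0)=\kappa(y,\theta_0)/|\xi_0|$, we have on $V$

$$\nabla\Psi=Av-w+O(\varrho|v|),\qquad \partial_\perp^2\Psi=\frac{\beta\cdot v}{|\xi_0|}+O(\varrho|v|).$$

All derivatives of $\Psi$ of order at least two are $O(|v|)$. Take $\varrho$ so small that both error terms are at most $c_1|v|/2$ and that $|Av|\le n/4$. Integration by parts then gives

$$|I(w)|\le C(1+|Av-w|)^{-3}\qquad\text{if }|Av-w|\ge c_1|v| . \tag{12}$$

Van der Corput's lemma [17, Chapter VIII, §1.2] states that $|\int f\,e(\Psi)|\le C\lambda^{-1/2}(\|f\|_\infty+\|f'\|_1)$ on any interval where $|\Psi''|\ge\lambda$. Applying it on the chords of $V$ perpendicular to $\xi_0$, and using $|\xi_0|<1$, we get

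$$|I(w)|\le C(1+|v|)^{-1/2}\qquad\text{if }|\beta\cdot v|\ge c_1|v| . \tag{13}$$

Since $|v|\le2n$, (12) applies to all terms with $|Av-w|\ge n/2$, and these sum to $O(n^{-3})$. At most one other term remains. If $|t-t'|\le n/4$, it can only be $w=t-t'$.

For (a), the remaining term has $w=0$. By (11) and (12), the Gram entries are $O((1+|v|)^{-3})$, so the row sums are bounded. For (b), apply (13). For (c), apply (11) with $sd=t-t'$. Then use (12) if the first entry attains the maximum, and (13) otherwise. In the second case $|v|\ge c|s|$. ∎

**Part (iii).** Fix a channel $j$, and consider only the pixels $y\in G\cap U$ with $\alpha_j(y)\ne0$. Write

$$\lfloor X_j(y)\rfloor=t(y)+r(y),\qquad t(y)\in\Lambda=P\mathbb Z^2\cap[0,n)^2,\quad r(y)\in\{0,\dots,P-1\}^2 .$$

Let $\Pi_r$ be the orthogonal projection onto the span of the four functions $\xi\mapsto H_j[e_\xi](r+i)$, $i\in\{0,1\}^2$. By equivariance, $\xi\mapsto\sigma_j(y,\xi)e(-t(y)\cdot\xi)$ lies in the range of $\Pi_{r(y)}$. Cauchy–Schwarz gives

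$$|\langle\sigma_j,\sigma_b\rangle|^2\le n^{-2}\,\Sigma\,\|\sigma_j\|^2,\qquad \Sigma=\sum_y\|\Pi_{r(y)}\phi_{y,t(y)}\|^2 .$$

Partition the pixels into groups $E$, with $r(y)$ constant on each group. Let $\mathsf M_E$ be the Gram matrix of $(\phi_{y,t(y)})_{y\in E}$. Every unit vector $h$ satisfies $\sum_{y\in E}|\langle h,\phi_{y,t(y)}\rangle|^2\le\|\mathsf M_E\|$. Since $\Pi_r$ has rank at most four,

$$\Sigma\le4\sum_E\|\mathsf M_E\| . \tag{14}$$

**Part (iv).** We apply (14) to two partitions.

*Grouping by output lines.* Group the pixels by $r(y)$ and by the grid line parallel to $d'$ that contains $y$. There are at most $nP^2$ groups. By Lemma 2(b), the absolute row sums of $\mathsf M_E$ are $O(|E|^{1/2})$. Since $\sum_E|E|\le n^2$,

$$\Sigma\le C\sum_E|E|^{1/2}\le C\,(nP^2\cdot n^2)^{1/2}=CPn^{3/2}. \tag{15}$$

*Grouping by input lines.* Cut each line of $\Lambda$ parallel to $d$ into four classes of diameter at most $n/4$. Put $\tau(t)=t\cdot d$, $K=4n/P$ and $\gamma=P$. The rest of the argument uses only Lemma 2(a) and the following property, which holds by Lemma 2(c).

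> (∗) The set $\Lambda$ is partitioned into at most $K$ classes, and $P^2K/\gamma\le Cn$. For distinct $t,t'$ in one class, $|\tau(t)-\tau(t')|\ge\gamma$, and $|\langle\phi_{y,t},\phi_{y',t'}\rangle|\le C|\tau(t)-\tau(t')|^{-1/2}$ for all $y,y'$.

Group the pixels by $r(y)$ and by the class of $t(y)$. There are at most $P^2K$ groups. Divide each $\mathsf M_E$ into blocks indexed by pairs $(t,t')$.

Every block has norm at most $C$ by Lemma 2(a), because it is a product $\Phi_t^*\Phi_{t'}$ of two matrices of bounded norm. By the fan-out condition, it has at most $\mu$ rows and $\mu$ columns. A block with $t\ne t'$ therefore has norm at most

$$C\min\big\{1,\ \mu\,|\tau(t)-\tau(t')|^{-1/2}\big\}.$$

For $L>0$, split $\mathsf M_E$ into a near part, where $|\tau(t)-\tau(t')|\le L$, and a far part. The norm of the near part is at most the largest row sum of its block norms, which is at most

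$$C\Big(1+\sum_{1\le i\le L/\gamma}\min\{1,\mu(i\gamma)^{-1/2}\}\Big)\le C\big(1+\gamma^{-1}\min\{L,\mu\sqrt L\}\big).$$

The far part has entries $O(L^{-1/2})$, so its norm is $O(|E|L^{-1/2})$. Summing over the groups gives

$$\Sigma\le C\big(P^2K+n\min\{L,\mu\sqrt L\}+n^2L^{-1/2}\big).$$

Let $Q'=\min\{\mu,n^{1/3}\}$ and $L=n/Q'$. If $Q'=\mu$, then $\mu\sqrt L=\sqrt{nQ'}$. If $Q'=n^{1/3}$, then $L=\sqrt{nQ'}$. In both cases

$$\Sigma\le C\big(P^2K+n^{3/2}\sqrt{Q'}\big). \tag{16}$$

Since $Q=\min\{P^2,Q'\}$, the bounds (15) and (16) together yield

$$n^{-2}\,\Sigma\le C\big(\sqrt{Q/n}+P^2K/n^2\big). \tag{17}$$

With $K=4n/P$ this gives (10), and Theorem 2 follows. ∎

## Appendix C. The end of the plateau: Proof of Theorem 3

Theorem 1 and the exact network of Appendix A show that $O(\min\{\sqrt{n/Q},(n/P)^2\})$ channels suffice for every $F$.

**The aligned case.** Let $\beta=\frac14(0,\sqrt3)$. The lower bound is Theorem 2. For the upper bound, note that

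$$\sigma_F\big(y+(t_1/n,0),\xi\big)=\sigma_F(y,\xi)\,e(t_1\xi_1).$$

Store the $nP$ rows $\sigma_F(y,\cdot)$ with $ny_1<P$ in $n/P$ channels. Every output pixel is obtained by reading one of these filters at a point $(t_1,0)\in P\mathbb Z^2$. This network is exact, has fan-out one, and has gain at most $\sup|a|$. Together with Theorem 1, it gives the upper bound.

**The tilted case.** Let $\beta=\frac14(1,\sqrt2)$. We verify (∗) with

$$\tau(t)=\beta\cdot t,\qquad K=64,\qquad \gamma=P^2/(8n).$$

The classes are the intersections of $\Lambda$ with the 64 squares of side $n/8$ that tile $[0,n)^2$. They have diameter less than $n/4$, and $P^2K/\gamma=512n$.

If $t-t'=P(p,q)\ne0$ with $t,t'$ in one class, then $|p-\sqrt2q|\le2n/P$. Hence

$$|\beta\cdot(t-t')|=\frac P4\cdot\frac{|p^2-2q^2|}{|p-\sqrt2q|}\ge\frac{P^2}{8n}.$$

As in the proof of Lemma 2, $\langle\phi_{y,t},\phi_{y',t'}\rangle=I(w)+O(n^{-3})$ with $w=t-t'$. For the phase (5),

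$$\Psi(\xi)=(v-w)\cdot\xi+(\beta\cdot v)|\xi| .$$

If $|v-w|\ge2|\beta\cdot v|$, then $|\nabla\Psi|\ge|v-w|/2$ and we integrate by parts. Otherwise we apply van der Corput's lemma, using $|\partial_\perp^2\Psi|\ge c|\beta\cdot v|$ on the small disc $V$. In both cases

$$|I(w)|\le C\big(1+|v-w|+|\beta\cdot v|\big)^{-1/2}\le C|\beta\cdot w|^{-1/2}.$$

This proves (∗).

By (17), the estimate (10) now holds with $\rho=\sqrt{Q/n}+(P/n)^2$. Part (i) of Appendix B then gives $NB^2\ge c\min\{\sqrt{n/Q},(n/P)^2\}$. ∎
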